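# THE SATURATION EXPONENT OF PIECEWISE LINEAR TRIGONOMETRIC NETWORKS AND THE ZEROS OF A DAVENPORT–HEILBRONN SERIES

Claude

*Autonomous unpublished manuscript*

Suzuki's three-layer networks arise from a trigonometric polynomial of degree $\lambda$ when sine and cosine are replaced by their piecewise linear interpolants at $4\sigma$ nodes per period. We ask what the best choice of the polynomial can achieve. For fixed $\sigma\ge2$, in every dimension and for $1\le p\le\infty$, every nonconstant periodic $C^2$ function has best $L^p$ error $\lambda^{-(2-\beta_\sigma)+o(1)}$. Here $\beta_\sigma$ is the supremum of the real parts of the zeros of $\sum_{n\equiv\pm1\ (\mathrm{mod}\ 4\sigma)}n^{-s}$. The exponent $2-\beta_\sigma$ is less than $1$, and on these functions each fixed $\sigma\ge2$ is asymptotically worse than the crudest choice $\sigma=1$. For $\sigma\geq2$, the order $\lambda^{-\alpha}$ characterizes the $\alpha$-Lipschitz class exactly when $\alpha<2-\beta_\sigma$. We also show that $\beta_\sigma-1\sim1/(2\sigma)$, and we find the worst-case exponent on Lipschitz classes when $p\ge2$ and $\sigma=\lambda^{\tau+o(1)}$ with $0<\tau<1$.

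*Keywords*: Order of approximation; neural networks; saturation; dilation systems; zeros of Dirichlet series.

AMS Subject Classification: 41A25, 41A40, 42C15, 11M35

## 1. Introduction

Suzuki (Ref. 16) approximated a periodic function of $m$ variables by a three-layer network in two steps. The function is first replaced by its Fejér–Korovkin mean of degree $\lambda$. Each sine and cosine in that mean is then replaced by a polygonal line with $\sigma$ pieces per quarter period, which ramp units compute exactly. Upper and lower estimates for these networks were given by Li, Xu and Zhou (Ref. 10) and by Wang, Xu and Zou (Ref. 18). The latter obtain the order $\lambda^{-\alpha}$ on the $\alpha$-Lipschitz class, $0<\alpha\le2$, with $\sigma^2$ of size $\lambda^{m+\alpha}$. The number of hidden units is proportional to $\sigma$. It is therefore natural to ask how far $\sigma$ can be reduced if the Fejér–Korovkin mean is replaced by the best possible polynomial, and whether $\sigma$ can even be kept fixed.

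The case $\sigma=1$ has since been studied under another name. The polygonal lines are then the triangle waves of Daubechies, DeVore, Foucart, Hanin and Petrova (Ref. 4), whose dilates form a Riesz basis of $L^2$. Schneider and Vybíral (Ref. 15) extended this to several variables. Schneider, Ullrich and Vybíral (Ref. 14) proved the Riesz basis property in Sobolev spaces of every smoothness below $1$. Bases of $L^p$, more general generators and optimal Riesz constants are treated in Refs. 1, 2 and 9. The connection between dilation systems and Dirichlet series goes back to Wintner (Ref. 19) and Beurling, and was developed by Hedenmalm, Lindqvist and Seip (Ref. 6).

One would expect a finer polygon to do at least as well as the triangle wave. We prove the opposite. For each fixed $\sigma\ge2$ there is an exponent $\kappa_\sigma<1$ such that *every* nonconstant $C^2$ function has best error $\lambda^{-\kappa_\sigma+o(1)}$, whereas $\sigma=1$ gives $O(\lambda^{-1})$. The cause is arithmetic. The harmonics of the polygon are the integers $n\equiv\pm1\pmod{4\sigma}$. Their Dirichlet series has an Euler product when $\sigma=1$. When $\sigma\ge2$ it has zeros in the half-plane of absolute convergence, a phenomenon discovered by Davenport and Heilbronn (Ref. 5), and the rightmost zeros determine $\kappa_\sigma$. To our knowledge, the order of best approximation had not been determined for any $\sigma\ge2$. The main difficulty is to obtain a lower bound for each individual function and for all large $\lambda$, which the failure of a basis property does not provide.

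Section 2 states the results. Section 3 contains the lemmas, including the two on which the lower bound rests. The theorems are proved in Sec. 4, and Sec. 5 lists what remains open.

## 2. Notations and Main Results

Let $m\ge1$ and $1\le p\le\infty$. We write $L^p_{2\pi}$ for the space of complex functions on $\mathbb R^m$ that are $2\pi$-periodic in each variable, with the normalized $L^p$ norm on $[-\pi,\pi]^m$. For $p=\infty$ the functions are taken continuous. For $\mathbf r\in\mathbb Z^m$ put $\mathbf{rx}=\sum r_ix_i$ and $\|\mathbf r\|=\max|r_i|$, and let $\hat f(\mathbf r)$ be the Fourier coefficient. For $0<\alpha\le2$, the class $\mathrm{Lip}(\alpha,p)$ is the Banach space with norm
$$\|f\|_{\alpha,p}=\|f\|_p+\sup_{t>0}t^{-\alpha}\omega_2(f,t)_p,$$
where $\omega_2$ is the second-order modulus of smoothness. The letters $q,\ell$ denote primes, and $C$ denotes positive constants independent of $\lambda$.

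Let $\lambda,\sigma\in\mathbb N$ and $N=4\sigma$. Let $PC_\sigma$ and $PS_\sigma$ be the piecewise linear interpolants of $\cos$ and $\sin$ at the multiples of $2\pi/N$, and put $PE_\sigma=PC_\sigma+iPS_\sigma$.

**Definition 2.1.** The space of piecewise linear trigonometric networks is
$$\mathcal N_{\lambda,\sigma}=\operatorname{span}\{PC_\sigma(\mathbf{rx}),\,PS_\sigma(\mathbf{rx}):\ \mathbf r\in\mathbb Z^m,\ \|\mathbf r\|\le\lambda\},$$
and the error of best approximation is $E_{\lambda,\sigma}(f)_p=\inf_{v\in\mathcal N_{\lambda,\sigma}}\|f-v\|_p$.

For real $f$, real coefficients give the same error. As in Sec. 4 of Ref. 18, the network $PN_{\lambda,\sigma}[f]$ is obtained by substituting $PC_\sigma,PS_\sigma$ for $\cos,\sin$ in the Fejér–Korovkin mean $K_\lambda*f$. It belongs to $\mathcal N_{\lambda,\sigma}$. On $[-\pi,\pi]^m$, all members of this space use the same $2m\sigma\lambda(\lambda+1)(2\lambda+1)^{m-1}$ ramp units.

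**Definition 2.2.** Let $H=\{n\in\mathbb N:n\equiv\pm1\pmod N\}$, and put $Z(s)=\sum_{n\in H}n^{-s}$ for $\operatorname{Re}s>1$. Define
$$\beta_\sigma=\sup\big(\{1\}\cup\{\operatorname{Re}s:\ \operatorname{Re}s>1,\ Z(s)=0\}\big),\qquad \kappa_\sigma=2-\beta_\sigma .$$

**Theorem 2.1.** *Fix $\sigma\ge2$. Let $f\in L^p_{2\pi}$ be nonconstant, with $\hat f(\mathbf r)=o(\|\mathbf r\|^{-2})$. Then for every $\delta>0$,*
$$E_{\lambda,\sigma}(f)_p\ge\lambda^{-\kappa_\sigma-\delta}\quad\text{for all sufficiently large }\lambda.\tag{2.1}$$
*If in addition $f\in\mathrm{Lip}(\kappa_\sigma,p)$, then*
$$\lim_{\lambda\to\infty}\frac{\log E_{\lambda,\sigma}(f)_p}{\log\lambda}=-\kappa_\sigma.\tag{2.2}$$
*In particular, (2.2) holds for every nonconstant periodic $C^2$ function.*

**Theorem 2.2.** *Fix $\sigma\ge2$ and $0<\alpha\le2$. The following are equivalent.*

(a) *$\alpha<\kappa_\sigma$.*

(b) *Every $f\in\mathrm{Lip}(\alpha,p)$ satisfies $E_{\lambda,\sigma}(f)_p=O(\lambda^{-\alpha})$.*

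(c) *For $f\in L^p_{2\pi}$, one has $E_{\lambda,\sigma}(f)_p=O(\lambda^{-\alpha})\Leftrightarrow f\in\mathrm{Lip}(\alpha,p)$.*

(d) *The system $\{1\}\cup\{\|\mathbf r\|^{-\alpha}PE_\sigma(\mathbf{rx}):\mathbf r\ne0\}$ is a Riesz basis of the periodic Sobolev space $W_2^\alpha$.*

**Theorem 2.3.** *For $\sigma\ge2$ we have $1-\frac1{2\sigma}\le\kappa_\sigma<1$, and*
$$\kappa_\sigma=1-\frac{1+o(1)}{2\sigma}\qquad(\sigma\to\infty).\tag{2.3}$$
*For $\sigma=2$ and $\sigma=3$, the number $\beta_\sigma$ is the unique root $\theta>1$ of*
$$\sum_{q\equiv\pm(2\sigma+1)\ (\mathrm{mod}\ N)}\arctan q^{-\theta}=\frac\pi2.\tag{2.4}$$

**Theorem 2.4.** *Let $2\le p\le\infty$, $0<\alpha\le2$ and $0<\tau<1$. If $\sigma=\lambda^{\tau+o(1)}$, then*
$$\sup_{\|f\|_{\alpha,p}\le1}E_{\lambda,\sigma}(f)_p=\lambda^{-\min\{\alpha,\ 2-(1-\tau)(1-1/p)\}+o(1)}.\tag{2.5}$$

For comparison, the original network behaves as follows.

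**Proposition 2.1.** *For $f\in L^p_{2\pi}$ and $\lambda,\sigma\in\mathbb N$,*
$$\|f-PN_{\lambda,\sigma}[f]\|_p\le\|f-K_\lambda*f\|_p+\frac{\pi^2}{24\sigma^2}\|f\|_p.\tag{2.6}$$
*If $f\in\mathrm{Lip}(\alpha,p)$ is nonconstant and $\sigma=\sigma(\lambda)$, the left side is $O(\lambda^{-\alpha})$ if and only if $\lambda^\alpha=O(\sigma^2)$.*

**Remark 2.1.** The second term in Eq. (2.1) of Ref. 18 has order $\lambda^m/\sigma^2$, and (2.6) removes the factor $\lambda^m$. The condition on $\sigma$ in Eq. (2.3) of that paper also needs correction. It is printed as $\sigma^2=O(\lambda^{m+\alpha})$, which is not sufficient. The reverse relation, which the upper bound there uses, is not necessary.

In the uniform norm with $1<\alpha<2$, the growth $\sigma\approx\lambda^{(m+\alpha)/2}$ thus drops to $\lambda^{\alpha/2}$ for the same network. By Theorem 2.4, the best coefficients give the order $\lambda^{-\alpha+o(1)}$ with $\sigma\approx\lambda^{\alpha-1}$, and no smaller power suffices.

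**Remark 2.2.** For $\sigma=1$, every $C^2$ function satisfies $E_{\lambda,1}(f)_p=O(\lambda^{-1})$ (see Remark 3.1). So for nonconstant $f\in C^2$ and fixed $\sigma\ge2$, the ratio $E_{\lambda,\sigma}(f)_p/E_{\lambda,1}(f)_p$ grows at least like a power of $\lambda$. For $f=\cos x_1$ and $p=2$, the exponent is $3/2$ when $\sigma=1$, while (2.4) gives approximately $0.97$ and $0.98$ when $\sigma=2$ and $3$.

**Remark 2.3.** In Theorem 2.1, $o(\|\mathbf r\|^{-2})$ cannot be replaced by $O(\|\mathbf r\|^{-2})$, since $PC_\sigma(x_1)$ has such coefficients and has error zero. The lower bounds cover every linear or nonlinear rule for choosing an element of $\mathcal N_{\lambda,\sigma}$. They make no assertion about the larger space in which each ramp unit has an independent output weight.

## 3. Preliminaries

For $t>0$, let $\mathcal T_t$ be the space of trigonometric polynomials with frequencies $\|\mathbf r\|\le t$, and let $E_t(f)_p$ be the distance from $f$ to $\mathcal T_t$. We use the Jackson and Bernstein theorems (Ref. 12, Chap. 5) in the form
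$$E_t(f)_p\le Ct^{-\alpha}\|f\|_{\alpha,p}\qquad(t>0,\ 0<\alpha\le2),\tag{3.1}$$
$$E_t(f)_p=O(t^{-\alpha})\ \Rightarrow\ f\in\mathrm{Lip}(\alpha,p)\qquad(0<\alpha<2).\tag{3.2}$$

We abbreviate $\beta=\beta_\sigma$ and $\kappa=\kappa_\sigma$. Let $\star$ denote Dirichlet convolution, let $h$ be the indicator function of $H$, and let $\nu$ be its inverse under $\star$. Explicitly,
$$\nu(n)=\sum_{j\ge0}(-1)^j\,\#\{(n_1,\dots,n_j)\in(H\setminus\{1\})^j:\ n_1\cdots n_j=n\}.\tag{3.3}$$
In particular, $\nu$ is supported on $H$.

Let $\varepsilon:\mathbb N\to\{\pm1\}$ be completely multiplicative, with $\varepsilon(2)=1$ and $\varepsilon(n)\equiv n\pmod4$ for odd $n$. Then $n\mapsto\varepsilon(n)n$ maps $H$ bijectively onto $1+N\mathbb Z$. The operators $D_nf(\mathbf x)=f(\varepsilon(n)n\mathbf x)$ are isometries of $L^p_{2\pi}$, and $D_kD_n=D_{kn}$. Directly from the definitions,
$$E_t(D_nf)_p\le E_{t/n}(f)_p,\qquad |\hat f(\mathbf r)|\le E_t(f)_p\quad(\|\mathbf r\|>t).\tag{3.4}$$

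The first lemma transfers the problem to trigonometric approximation. For $\sigma=1$, the same Neumann series argument appears in Ref. 9.

**Lemma 3.1.** *Put $U=\sum_{n\in H}n^{-2}D_n$ and $c_\sigma=(N/\pi)^2\sin^2(\pi/N)$. Then $c_\sigma Z(2)=1$ and $c_\sigma Ue^{i\mathbf{rx}}=PE_\sigma(\mathbf{rx})$. The operator $U$ is invertible on $L^p_{2\pi}$, with $U^{-1}=\sum_n\nu(n)n^{-2}D_n$ and $\|U^{-1}\|\le4/3$. Moreover,*
$$\tfrac34E_\lambda(U^{-1}f)_p\le E_{\lambda,\sigma}(f)_p\le\tfrac54E_\lambda(U^{-1}f)_p.\tag{3.5}$$

**Proof.** Let $\Delta=2\pi/N$. The distribution $PE_\sigma''$ consists of the masses $\Delta^{-1}(2\cos\Delta-2)e^{ik\Delta}$ at the points $k\Delta$. Its $n$th Fourier coefficient is $-c_\sigma$ if $n\equiv1\pmod N$, and zero otherwise. Also $PE_\sigma(t+\pi)=-PE_\sigma(t)$, so $PE_\sigma$ has mean zero. Hence
$$PE_\sigma(t)=c_\sigma\sum_{n\in1+N\mathbb Z}n^{-2}e^{int}.$$
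Taking $t=0$ and $t=\mathbf{rx}$ gives the two identities, and so $U\mathcal T_\lambda=\mathcal N_{\lambda,\sigma}$. Since $H$ consists of odd numbers, $\|U-I\|\le\pi^2/8-1<1/4$. The remaining assertions follow from this bound, the Neumann series and (3.3). □

**Remark 3.1.** For $\sigma=1$, $\nu$ is the Möbius function restricted to odd integers, as observed in Ref. 15. For $f\in C^2$, Eqs. (3.1), (3.4) and (3.5) give
$$E_{\lambda,1}(f)_p\le C\sum_nn^{-2}\min\{1,(n/\lambda)^2\}=O(\lambda^{-1}).$$
Parseval's identity and the positive density of the odd squarefree integers give $E_{\lambda,1}(\cos x_1)_2\asymp\lambda^{-3/2}$.

We next use the theorem of Hewitt and Williamson (Ref. 7): if $\sum|a(n)|<\infty$ and $|\sum a(n)n^{-s}|$ is bounded away from zero on $\operatorname{Re}s\ge0$, then the Dirichlet inverse of $a$ is absolutely summable.

**Lemma 3.2.** (i) *If $\theta>\beta$, then $\sum_n|\nu(n)|n^{-\theta}<\infty$.*

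(ii) *Let $\theta>1$, and let $\chi$ be completely multiplicative with $\chi(1)=1$ and $|\chi(n)|\le n^{-\theta}$. If $\sum_{n\in H}\chi(n)=0$, then $\beta\ge\theta$.*

**Proof.** For (i) it suffices to show that $|Z|$ is bounded away from zero on $\operatorname{Re}s\ge\theta$. Suppose that $Z(x_j+it_j)\to0$ with $x_j\ge\theta$. The $x_j$ are bounded, because $Z(s)\to1$ uniformly as $\operatorname{Re}s\to\infty$. After passing to a subsequence, $x_j\to x$ and $n^{-it_j}$ converges for every $n$. Then $Z(s+it_j)$ converges locally uniformly on $\operatorname{Re}s>1$ to a Dirichlet series that has first coefficient $1$ and vanishes at $x$. By Hurwitz's theorem, $Z$ has zeros with real parts tending to $x>\beta$, a contradiction.

In (ii), if $\theta>\beta$, then (i) gives $\sum\nu(n)\chi(n)\cdot\sum h(n)\chi(n)=1$, with both series absolutely convergent. This contradicts the hypothesis. □

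The inequality $\beta>1$ below is a special case of a theorem of Saias and Weingartner (Ref. 13). Equations like (2.4) were used by Bombieri and Ghosh (Ref. 3). The direct proof is short.

**Lemma 3.3.** *For $\sigma\ge2$ we have $1<\beta\le1+2/N$. For $\sigma=2,3$, the number $\beta$ is the root of (2.4).*

**Proof.** For real $s>1$ and $n\in H\setminus\{1\}$, convexity bounds $n^{-s}$ by the mean of $t^{-s}$ over $[n-N/2,n+N/2]$. Summing over the two progressions gives
$$Z(s)-1<\frac2N\int_1^\infty t^{-s}\,dt=\frac2{N(s-1)}.\tag{3.6}$$
Hence $Z$ has no zeros with $\operatorname{Re}s\ge1+2/N$.

Let $Q$ be the set of primes in (2.4). For $\sigma\geq2$ we have $(2\sigma+1)^2\equiv1$ and $2\sigma+1\not\equiv\pm1\pmod N$. So a product of primes from $Q$ lies in $H$ exactly when it has an even number of factors. By Dirichlet's theorem, the left side of (2.4) decreases from $\infty$ to $0$ on $(1,\infty)$, and there is a unique root $\theta$. Put $\chi(q)=iq^{-\theta}$ on $Q$ and $\chi(q)=0$ at the other primes. Then
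$$\sum_{n\in H}\chi(n)=\operatorname{Re}\prod_{q\in Q}(1-iq^{-\theta})^{-1}=0,$$
because the product has argument $\pi/2$. Lemma 3.2(ii) gives $\beta\ge\theta>1$.

For $N=8,12$, every prime not dividing $N$ lies in $H$ or in $Q$. Therefore
$$Z(s)=\frac12\prod_{q\in H}(1-q^{-s})^{-1}\Big\{\prod_{q\in Q}(1-q^{-s})^{-1}+\prod_{q\in Q}(1+q^{-s})^{-1}\Big\}.$$
At a zero we must have $\prod_{q\in Q}\frac{1+q^{-s}}{1-q^{-s}}=-1$. Since $|\arg\frac{1+z}{1-z}|\le2\arctan|z|$ for $|z|<1$, this forces $\operatorname{Re}s\le\theta$. □

For the rest of this section $\sigma\ge2$. We use Bohr's substitution of independent variables for the primes. For a finite set $P$ of primes, let $\langle P\rangle$ be the set of positive integers with all prime factors in $P$. For $z=(z_q)_{q\in P}$ and $n=\prod q^{k_q}\in\langle P\rangle$, put $z^{[n]}=\prod z_q^{k_q}$. To an arithmetic function $a$ we attach the power series
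$$a_P(z)=\sum_{n\in\langle P\rangle}a(n)z^{[n]}.$$
Then $(a\star b)_P=a_Pb_P$ wherever both factors converge absolutely. If $a$ is bounded, $a_P$ is holomorphic in the open unit polydisc. The advantage of finitely many primes, as in Hille's work on ordered factorizations (Ref. 8), is that
$$\sum_{n\in\langle P\rangle}n^{-\eta}<\infty\qquad\text{for every }\eta>0.\tag{3.7}$$

**Lemma 3.4.** *There are no constants $C,M$ such that $|\nu^{\star j}(n)|\le CM^jn^\beta$ for all $j,n\ge1$.*

**Proof.** Suppose there are. Let $\operatorname{Re}s>\beta$ and $z=(q^{-s})_{q\in P}$. By (3.7),
$$1=|h_P(z)|^j\,|(\nu^{\star j})_P(z)|\le C_{P,s}\,(M|h_P(z)|)^j .$$
Letting $j\to\infty$ gives $|h_P(z)|\ge1/M$. Letting $P$ exhaust the primes gives $|Z(s)|\ge1/M$ on $\operatorname{Re}s>\beta$. This is impossible, since $Z$ has zeros on or arbitrarily near the line $\operatorname{Re}s=\beta$, and $Z'$ is bounded on $\operatorname{Re}s\ge(1+\beta)/2$. □

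The next two lemmas give the lower bound. Both concern the following hypothesis on an arithmetic function $a$ and on $b=\nu\star a$.

(G) *There are $0<\delta\le1$ and an infinite set $\Lambda\subset\mathbb N$ such that $|b(n)|\le n^2\lambda^{-\kappa-\delta}$ whenever $\lambda\in\Lambda$ and $n>\lambda$.*

The set $\Lambda$ may be very sparse. To handle this we adapt the idea of Ostrowski's overconvergence theorem (Ref. 17, Chap. 7).

**Lemma 3.5.** *Let $a$ be bounded and satisfy (G), and let $0<\eta\le\delta/100$. For every finite set $P$ of primes,*
$$h_P(z)=0\ \text{ and }\ |z_q|\le q^{\eta-\beta}\ (q\in P)\quad\Longrightarrow\quad a_P(z)=0 .$$

**Proof.** Fix such $P$ and $z$. Put $z(u)=(z_qq^{-u})_{q\in P}$, and for $\lambda\in\Lambda$ define
$$G_\lambda(u)=a_P(z(u))-h_P(z(u))\sum_{n\in\langle P\rangle,\ n\le\lambda}b(n)z^{[n]}n^{-u}.$$
For $|u|\le1/2$, the point $z(u)$ stays in a compact subset of the open unit polydisc. So $G_\lambda$ is holomorphic near this disc, and $a_P(z(u))$ and $h_P(z(u))$ are bounded on it. Also $G_\lambda(0)=a_P(z)$.

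Write $x=\operatorname{Re}u$. Lemma 3.2(i) gives $|b(n)|\le C\sum_{d\mid n}|\nu(d)|\le Cn^{\beta+\eta}$, and hence
$$|b(n)z^{[n]}n^{-u}|\le Cn^{-\eta}\,n^{3\eta-x}.\tag{3.8}$$
If $x\le3\eta$, we sum (3.8) over $n\le\lambda$, using (3.7). If $x\ge3\eta$, the series $b_P(z(u))$ converges absolutely. Then $a=h\star b$ gives
$$G_\lambda(u)=-h_P(z(u))\sum_{n\in\langle P\rangle,\ n>\lambda}b(n)z^{[n]}n^{-u},\tag{3.9}$$
and we sum (3.8) over $n>\lambda$. In both cases,
$$|G_\lambda(u)|\le C\lambda^{3\eta-x}\qquad(|u|\le1/2).\tag{3.10}$$

For $x\ge1/4$ we improve this by a power of $\lambda$. Since $\beta+\kappa=2$ and $\kappa<1$, hypothesis (G) gives $|b(n)|\le n^\beta(n/\lambda)\lambda^{-\delta}$ for $n>\lambda$. Thus, for these $n$,
$$|b(n)|\le Cn^{\beta+\eta}\min\{1,(n/\lambda)\lambda^{-\delta}\}\le Cn^{\beta+\eta}(n/\lambda)^{1/8}\lambda^{-\delta/8}.$$
Insert this in (3.9). As $3\eta+\frac18-x<0$, we obtain
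$$|G_\lambda(u)|\le C\lambda^{3\eta-x-\delta/8}\qquad(|u|\le1/2,\ x\ge1/4).\tag{3.11}$$

By subharmonicity, $\log|G_\lambda(0)|$ is at most the mean of $\log|G_\lambda|$ on $|u|=1/2$. On this circle $x$ has mean zero, and the arc $x\ge1/4$ is one third of the whole. Hence (3.10) and (3.11) give
$$|a_P(z)|\le C\lambda^{3\eta-\delta/24}.$$
The exponent is negative, and we let $\lambda\to\infty$ in $\Lambda$. □

So $a_P$ must vanish on part of the zero set of $h_P$. We now exploit the fact that $h$ does not distinguish between primes in the same residue class.

**Lemma 3.6.** *If $a(n)\to0$ and $a$ satisfies (G), then $a$ is identically zero.*

**Proof.** Put $\eta=\min\{\delta/100,(\beta-1)/2\}$ and $\theta=\beta-\eta>1$. The function $Z$ has a zero with real part greater than $\theta$. Let $P$ be the set of primes up to $y$. As $y\to\infty$, the functions $h_P((q^{-s})_{q\in P})$ converge to $Z(s)$ locally uniformly on $\operatorname{Re}s>1$. By Hurwitz's theorem, for every large $y$ the function $h_P$ has a zero $z^0$ in
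$$\Omega=\{z:\ |z_q|<q^{-\theta}\ (q\in P)\}.$$

For a reduced residue $c$ modulo $N$, put $h_{P,c}(z)=\sum_{n\in\langle P\rangle}h(cn)z^{[n]}$. Summing over these residues gives
$$\sum_ch_{P,c}(z^0)=2\prod_{q\in P,\ q\nmid N}(1-z_q^0)^{-1}\ne0 .$$
Choose $c$ with $h_{P,c}(z^0)\ne0$. For every prime $\ell>y$ with $\ell\equiv c\pmod N$,
$$h_{P\cup\{\ell\}}(z,w)=\sum_{j\ge0}h_{P,c^j}(z)w^j=:\Phi(z,w),$$
and $\Phi$ does not depend on $\ell$. We have $\Phi(z^0,0)=0$ and $\partial_w\Phi(z^0,0)\ne0$. The implicit function theorem gives a ball $B\subset\Omega$ centred at $z^0$ and a holomorphic function $w$ on $B$ such that
$$w(z^0)=0,\qquad|w(z)|<1/2,\qquad\Phi(z,w(z))=0.$$
Neither $B$ nor $w$ depends on $\ell$.

The function $z\mapsto a_{P\cup\{\ell\}}(z,w(z))$ is holomorphic on $B$. By Lemma 3.5, it vanishes on the neighbourhood of $z^0$ where $|w(z)|<\ell^{-\theta}$. It therefore vanishes on all of $B$. Separating the terms that contain $w$, we get
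$$|a_P(z)|\le\sup_{n\ge\ell}|a(n)|\prod_{q\in P}(1-|z_q|)^{-1}\qquad(z\in B).$$
By Dirichlet's theorem we may let $\ell\to\infty$, and so $a_P=0$ on $B$. Thus $a$ vanishes on $\langle P\rangle$. Since $y$ can be arbitrarily large, $a=0$. □

## 4. Proof of the Main Results

**Proof of Theorem 2.1.**

*Upper bound estimation*: Let $0<\alpha<\kappa$ and $f\in\mathrm{Lip}(\alpha,p)$. By (3.1), (3.4) and (3.5),
$$E_{\lambda,\sigma}(f)_p\le\frac54\sum_n\frac{|\nu(n)|}{n^2}E_{\lambda/n}(f)_p\le C\lambda^{-\alpha}\|f\|_{\alpha,p}\sum_n\frac{|\nu(n)|}{n^{2-\alpha}}.\tag{4.1}$$
The last series converges by Lemma 3.2(i), since $2-\alpha>\beta$. If $f\in\mathrm{Lip}(\kappa,p)$, this applies with every $\alpha<\kappa$.

*Lower bound estimation*: Let $g=U^{-1}f$. Since $f$ is nonconstant, there is a vector $\mathbf r_0\in\mathbb Z^m$, with coordinates of greatest common divisor $1$, such that
$$a(n)=n^2\hat f(\varepsilon(n)n\mathbf r_0)$$
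is not identically zero. By hypothesis $a(n)\to0$. Put $b(n)=n^2\hat g(\varepsilon(n)n\mathbf r_0)$.

The coefficient of $D_df$ at $\varepsilon(n)n\mathbf r_0$ is $(n/d)^{-2}a(n/d)$ if $d\mid n$, and zero otherwise. Hence $b=\nu\star a$. For $n>\lambda$, Eqs. (3.4) and (3.5) give
$$|b(n)|\le n^2E_\lambda(g)_p\le\tfrac43n^2E_{\lambda,\sigma}(f)_p .$$
If (2.1) failed for infinitely many $\lambda$, then (G) would hold with a smaller $\delta$. Lemma 3.6 would give $a=0$, a contradiction. This proves (2.1), and (2.2) follows from (4.1).

Finally, a periodic $C^2$ function belongs to $\mathrm{Lip}(2,p)$. It satisfies $\hat f(\mathbf r)=o(\|\mathbf r\|^{-2})$ by the Riemann–Lebesgue lemma applied to its Laplacian. □

**Proof of Theorem 2.2.** Assume (a). One direction of (c) is (4.1). Conversely, suppose $E_{\lambda,\sigma}(f)_p=O(\lambda^{-\alpha})$. By (3.5), $g=U^{-1}f$ satisfies $E_t(g)_p\le Ct^{-\alpha}$ for all $t>0$. Since $\alpha<1$,
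$$E_t(f)_p\le\sum_{n\in H}n^{-2}E_{t/n}(g)_p\le CZ(2-\alpha)\,t^{-\alpha},$$
and (3.2) gives $f\in\mathrm{Lip}(\alpha,p)$. So (a) implies (c), and (c) clearly implies (b).

Assume (b). Theorem 2.1, applied to $\cos x_1$, gives $\alpha\le\kappa$. Suppose $\alpha=\kappa$. By (3.5) and (3.2), $U^{-1}$ maps $\mathrm{Lip}(\kappa,p)$ into itself. By the closed graph theorem it has a finite norm $M$ there. The Fourier coefficient of $U^{-j}e^{ix_1}$ at $(\varepsilon(n)n,0,\dots,0)$ is $\nu^{\star j}(n)n^{-2}$. Hence
$$|\nu^{\star j}(n)|\le n^2E_{n/2}(U^{-j}e^{ix_1})_p\le CM^jn^{\beta},$$
contrary to Lemma 3.4. So (b) implies (a).

Give $W_2^\alpha$ the norm $(|\hat f(0)|^2+\sum\|\mathbf r\|^{2\alpha}|\hat f(\mathbf r)|^2)^{1/2}$. By Lemma 3.1, (d) says that $U$ restricts to an isomorphism of $W_2^\alpha$. The operator $D_n$ has norm at most $n^\alpha$ on this space. Under (a), the series for $U$ and $U^{-1}$ therefore converge in operator norm, which gives (d). Conversely, if $U^{-1}$ has finite norm $M$ on $W_2^\alpha$, then $|\nu^{\star j}(n)|\le M^jn^{2-\alpha}$. Lemma 3.4 forces $\alpha<\kappa$. □

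**Proof of Theorem 2.3.** In view of Lemma 3.3, it remains to show that for each fixed $0<A<2$ we have $\beta\ge\theta:=1+A/N$ when $N$ is large. We construct a zero by slightly turning the values at the large primes.

Put $Y=e^{\sqrt N}$ and $T=\sum_{q>Y}q^{-\theta}$. By Mertens' theorem,
$$T\ge e^{-A}\sum_{Y<q\le e^N}\frac1q\to\infty .$$
For $|w|\le1$, let $\chi_w$ be completely multiplicative, with $\chi_w(q)=q^{-\theta}$ for $q\le Y$ and $\chi_w(q)=wq^{-\theta}$ for $q>Y$. The function $F(w)=\sum_{n\in H}\chi_w(n)$ is holomorphic in $|w|<1$. Expanding $h$ in the even Dirichlet characters $\psi$ modulo $N$ and using Euler products, we get
$$F(w)=\frac2{\varphi(N)}\sum_{\psi(-1)=1}L(\theta,\psi)\exp\big((w-1)T_\psi+O(1/Y)\big),\qquad T_\psi=\sum_{q>Y}\frac{\psi(q)}{q^{\theta}} .$$

Let $\psi$ be nonprincipal. The Siegel–Walfisz theorem (Ref. 11, Sec. 11.3) gives $\sum_{q\le x}\psi(q)=O(x(\log x)^{-5})$ uniformly for $N\le(\log x)^2$, that is, for $x\ge Y$. Partial summation gives $T_\psi=O(N^{-2})$. Also $|L(\theta,\psi)|\le N$, since the partial sums of $\psi$ are bounded by $N$. The nonprincipal characters thus contribute $O(1/N)$ in total to $F(w)-F(1)$.

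For the principal character $\psi_0$ we have $T_{\psi_0}=T$ and
$$L(\theta,\psi_0)=\zeta(\theta)\prod_{q\mid N}(1-q^{-\theta})\sim\frac{\varphi(N)}A .$$
Moreover, $F(1)-1=Z(\theta)-1\sim2N^{-\theta}\zeta(\theta)\to2/A$. It follows that
$$F(w)=1+\frac2Ae^{(w-1)T}+o(1)\qquad\text{uniformly for }|w|\le1.$$

Let $u$ range over a fixed closed disc in the open left half-plane, centred at $u_0=\log(A/2)+i\pi$. For large $N$ we have $|1+u/T|<1$ on this disc, and $F(1+u/T)\to1+(2/A)e^u$ uniformly. The limit vanishes at $u_0$. By Hurwitz's theorem, $F$ has a zero in $|w|<1$ for all large $N$. Lemma 3.2(ii) now gives $\beta\ge\theta$. □

**Proof of Theorem 2.4.** Put $\rho=1-1/p$. We must show that the supremum in (2.5) equals $\lambda^{-\alpha}+\lambda^{-2}(\lambda/\sigma)^\rho$ up to a factor $\lambda^{o(1)}$.

Each factor in (3.3) is at least $N-1=\lambda^{\tau+o(1)}$. For $n\le2\lambda^3$ the number of factors is therefore bounded, and the divisor bound gives
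$$\max_{n\le2\lambda^3}|\nu(n)|\le\lambda^{o(1)}.\tag{4.2}$$
For $N\ge16$, Eqs. (3.3) and (3.6) give $\sum|\nu(n)|n^{-5/4}\le2$. Hence
$$\sum_{n>\lambda^3}|\nu(n)|n^{-2}\le2\lambda^{-9/4}.\tag{4.3}$$

*Upper bound estimation*: Let $\|f\|_{\alpha,p}\le1$, and let $K,M$ run over $1,2,4,\dots$. By (3.1) we can write $f=\hat f(0)+\sum_Kf_K$, where $f_K\in\mathcal T_K$ has mean zero and $\|f_K\|_p\le CK^{-\alpha}$. Put
$$R_M=\sum_{M\le n<2M}\nu(n)n^{-2}D_n,$$
so that $R_Mf_K\in\mathcal T_{2MK}$. We discard the terms with $K>\lambda$ using $\|U^{-1}\|\le4/3$, and those with $M>\lambda^3$ using (4.3). This gives
$$E_\lambda(U^{-1}f)_p\le C\lambda^{-\alpha}+\sum_{K\le\lambda,\ M\le\lambda^3,\ 2MK>\lambda}\|R_Mf_K\|_p.\tag{4.4}$$

Let $V_K$ be the de la Vallée Poussin operator that reproduces $\mathcal T_K$ and maps into $\mathcal T_{2K}$, followed by subtraction of the mean. Then $V_Kf_K=f_K$, and the $V_K$ are uniformly bounded on $L^2$ and $L^\infty$. The sum defining $R_M$ has at most $J=C(1+M/\sigma)$ nonzero terms. By (4.2),
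$$\|R_MV_K\|_{\infty\to\infty}\le\lambda^{o(1)}M^{-2}J .$$
A frequency $\mathbf k\ne0$ with $\|\mathbf k\|\le4MK$ receives contributions only from those $n$ that divide all its coordinates. There are at most $\lambda^{o(1)}$ such $n$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|R_MV_K\|_{2\to2}\le\lambda^{o(1)}M^{-2}J^{1/2}.$$
By the Riesz–Thorin theorem, each term of the sum in (4.4) is at most
$$\lambda^{o(1)}M^{-2}(1+M/\sigma)^\rho\min\{1,(M/\lambda)^\alpha\}.$$

For $M\ge\lambda$ this expression decreases with $M$. For $1\le M\le\lambda$ it is at most $\lambda^{-\alpha+o(1)}(M^{\alpha-2}+\sigma^{-\rho}M^{\alpha-2+\rho})$, and each power of $M$ is largest at an endpoint. So every term is at most $\lambda^{o(1)}(\lambda^{-\alpha}+\lambda^{-2}(\lambda/\sigma)^\rho)$. There are $O(\log^2\lambda)$ terms, and (3.5) gives the upper bound.

*Lower bound estimation*: The function $f=\lambda^{-\alpha}e^{i(\lambda+1)x_1}$ satisfies $\|f\|_{\alpha,p}\le C$. The coefficient of $U^{-1}f$ at $(\lambda+1,0,\dots,0)$ is $\lambda^{-\alpha}$. By (3.4) and (3.5), the supremum is at least $C^{-1}\lambda^{-\alpha}$.

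Next take $f=e^{ix_1}$ and $g=U^{-1}f$. Let
$$S=\{n\equiv1\ (\mathrm{mod}\ N):\lambda<n\le2\lambda\},\qquad v=\sum_{n\in S}e^{inx_1}.$$
Then $\#S\sim\lambda/N$, and $v$ is orthogonal to $\mathcal T_\lambda$. Interpolating between the $L^1$ and $L^2$ norms of the Dirichlet kernel gives $\|v\|_{p'}\le C(\#S)^{1/p}\log\lambda$, where $p'$ is the conjugate exponent.

By (3.3), $\nu(n)=-1$ for $n\in S$, unless $n$ is a product of two elements of $H\setminus\{1\}$. The set $H\setminus\{1\}$ has at most $Cx/N$ elements up to $x$, so there are $O(\lambda N^{-2}\log\lambda)$ exceptions. By (4.2), their contribution to the following sum is $o(\lambda^{-2}\#S)$. Thus, for large $\lambda$,
$$|\langle g,v\rangle|=\Big|\sum_{n\in S}\nu(n)n^{-2}\Big|\ge C^{-1}\lambda^{-2}\,\#S .$$
Dividing by $\|v\|_{p'}$ gives $E_\lambda(g)_p\ge C^{-1}\lambda^{-2}(\lambda/\sigma)^\rho/\log\lambda$, and (3.5) completes the proof. □

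**Proof of Proposition 2.1.** By Lemma 3.1, $PN_{\lambda,\sigma}[f]=c_\sigma U(K_\lambda*f)$. The operator $c_\sigma U$ is a convex combination of isometries in which the identity has weight $c_\sigma$. Hence
$$\|c_\sigma U-I\|\le2(1-c_\sigma)\le\frac{2\pi^2}{3N^2}=\frac{\pi^2}{24\sigma^2}.$$
Since $K_\lambda$ is nonnegative with mean $1$, (2.6) follows. Lemma 3.2 of Ref. 18 gives $\|f-K_\lambda*f\|_p\le C\omega_2(f,1/\lambda)_p$, so the condition $\lambda^\alpha=O(\sigma^2)$ is sufficient.

For necessity, choose $\mathbf r\ne0$ of least norm with $\hat f(\mathbf r)\ne0$. The coefficient of $f-PN_{\lambda,\sigma}[f]$ at $\mathbf r$ is $(1-c_\sigma\hat K_\lambda(\mathbf r))\hat f(\mathbf r)$. Its modulus is at least $(1-c_\sigma)|\hat f(\mathbf r)|$, and $1-c_\sigma\asymp\sigma^{-2}$. □

## 5. Conclusion

With a fixed partition number $\sigma\ge2$, a suitable choice of coefficients lets Suzuki's piecewise linear construction attain the Jackson order for every smoothness below $2-\beta_\sigma$. No choice gives an exponent above $2-\beta_\sigma$ for any nonconstant $C^2$ function. This threshold is independent of the dimension and of $p$, and it is less than $1$ because the Dirichlet series of the harmonics vanishes to the right of $\operatorname{Re}s=1$.

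The results are asymptotic, and we have not quantified the factors $\lambda^{o(1)}$. For $2\le p<\infty$ there is a gap between the exponents below $1$ for fixed $\sigma\geq2$ and the limit $1+1/p$ in Theorem 2.4 as $\tau\to0$ with $\alpha=2$. It would be interesting to locate the transition for slowly growing $\sigma$. The case $p<2$ of Theorem 2.4 and the sigmoidal networks of Refs. 16 and 18 are not treated here.

## References

1. J. Antezana, D. Carando, T. Fernández Vidal and M. Scotti, Dilation systems with two generators and the optimal Riesz bounds of a basis of ReLU networks, arXiv:2610.41154.
2. J. Billner and C. Schneider, Schauder and Riesz bases for higher-dimensional Lebesgue spaces inspired by ReLU neural networks, arXiv:2610.14266.
3. E. Bombieri and A. Ghosh, Around the Davenport–Heilbronn function, *Russian Math. Surveys* **66** (2011) 221–270.
4. I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova, Nonlinear approximation and (deep) ReLU networks, *Constr. Approx.* **55** (2022) 127–172.
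5. H. Davenport and H. Heilbronn, On the zeros of certain Dirichlet series, *J. London Math. Soc.* **11** (1936) 181–185.
6. H. Hedenmalm, P. Lindqvist and K. Seip, A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$, *Duke Math. J.* **86** (1997) 1–37.
7. E. Hewitt and J. H. Williamson, Note on absolutely convergent Dirichlet series, *Proc. Amer. Math. Soc.* **8** (1957) 863–868.
8. E. Hille, A problem in "factorisatio numerorum", *Acta Arith.* **2** (1936) 134–144.
9. V. Kulbatov, J. Lang, C. Schneider and J. Vybíral, Bases of Lebesgue spaces formed by neural networks, arXiv:2511.23179.
10. F. J. Li, Z. B. Xu and Y. T. Zhou, The essential order of approximation for Suzuki's neural networks, *Neurocomputing* **71** (2008).
11. H. L. Montgomery and R. C. Vaughan, *Multiplicative Number Theory I: Classical Theory* (Cambridge University Press, 2007).
12. S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems* (Springer, 1975).
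13. E. Saias and A. Weingartner, Zeros of Dirichlet series with periodic coefficients, *Acta Arith.* **140** (2009) 335–344.
14. C. Schneider, M. Ullrich and J. Vybíral, Nonlocal techniques for the analysis of deep ReLU neural network approximations, arXiv:2504.04847.
15. C. Schneider and J. Vybíral, A multivariate Riesz basis of ReLU neural networks, arXiv:2303.00076.
16. S. Suzuki, Constructive function approximation by three-layer artificial neural networks, *Neural Networks* **11** (1998) 1049–1058.
17. E. C. Titchmarsh, *The Theory of Functions*, 2nd edn. (Oxford University Press, 1939).
18. J. J. Wang, W. H. Xu and B. Zou, Constructive estimation of approximation for trigonometric neural networks, *Int. J. Wavelets Multiresolut. Inf. Process.* **10** (2012) 1250021.
19. A. Wintner, Diophantine approximations and Hilbert's space, *Amer. J. Math.* **66** (1944) 564–578.
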